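\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TDP}{\mathrm{TDP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Emu}{\mathrm{Emu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{The exact price of distribution-free novelty detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
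A novelty detector designed for a particular model can be very powerful, but its error guarantee depends on the model. Conformal methods such as AdaDetect control the false discovery rate (FDR) under exchangeability alone. This paper determines how much power that guarantee can cost. Suppose that, in an arbitrary exchangeable model, some procedure finds a fraction $\beta$ of the novelties with false discovery proportion $\phi\le\alpha$, with probability tending to one. We compute, in the worst case over all such models, the largest limiting probability with which a procedure having finite-sample, distribution-free FDR control at level $\alpha$ reaches the same power. The worst case is always a model with one bit per observation and a known score, so having to learn the score adds nothing to the price. In particular, the price is zero when the proportion of novelties tends to zero more slowly than the reciprocals of both sample sizes. The matching procedure is a polynomial-time wrapper that needs no additional or simulated nulls, no independence, and no stability of the wrapped method. It rests on a random reweighting lemma and on a new rule for unmasking calibration points.
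\end{abstract}

\section{Introduction}

\subsection{Novelty detection with and without a model}

We work in the setting of \citet{MLMR}. The data consist of
\begin{itemize}
\item a null training sample (NTS) $Y_1,\dots,Y_n$, known to contain no novelty;
\item a test sample $X_1,\dots,X_m$, containing $m_1=\pi_1m$ novelties at unknown positions.
\end{itemize}
The task is to find many novelties while keeping the false discovery rate (FDR) below $\alpha$.

A statistician who trusts a model can use likelihoods, spectral methods or exhaustive search, and can use every observation together with the knowledge of which sample it came from. The resulting guarantee holds within the model. Call a procedure \emph{valid} if instead it controls the FDR, in finite samples, whenever the nulls are exchangeable. How much of the power available within a model can a valid procedure keep?

\subsection{Existing strategies}

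For a fixed score, the procedure of \citet{BH} (BH) applied to empirical $p$-values is valid \citep{WBC,MR,Bates}. BONuS \citep{Bonus} and AdaDetect \citep{MLMR} learn the score after hiding calibration nulls in the test sample. \citet{LPR} and \citet{Huo} use all nulls for both learning and calibration, through $e$-values and conditional calibration.

The power results known to us compare such methods with particular competitors; see Table~\ref{tab}. For AdaDetect the competitor is either an oracle score that can be uniformly estimated, or the best classifier in a class of VC dimension $d$. In the second case, with samples of comparable sizes, the remainder vanishes if $m_1\gg\sqrt{dm}$. These results leave open whether the conditions come from the problem, from the method, or from validity itself. In conformal prediction, \citet{Vovk} proves a universality theorem, but his competitors must themselves be valid for all i.i.d.\ data.

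\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Work & Score & Competitor\\
\hline
\citet{MR} & fixed & BH with the same score and a known null\\
\citet{GR} & fixed & $\pi_0$-adaptive BH with the same score\\
\citet{MLMR} & learned & oracle score, or best classifier in a VC class\\
This paper & learned & any procedure, in any exchangeable model\\
\hline
\end{tabular}
\caption{Power comparisons for valid novelty detectors.}\label{tab}
\end{table}

Here is the obstacle to a general comparison. To calibrate a given procedure $R$, one must hide $\ell\gtrsim1/\pi_1$ nulls among its test points. If $R$ is known to tolerate this change, one can simply run it on the altered data, as in BONuS or AdaDetect. In general, $R$ is only known to work with $n$ labeled nulls and the given novelties. Exchanging $\ell$ nulls with random test points removes about $\ell\pi_1$ novelties, which can make the law of the input singular with respect to the original one. For example, let the nulls be uniform on $[0,1]$, and let the novelties be uniform on $[0,1/2)$ with their sum constrained to be a multiple of $1/2$. They can be recovered exactly, but once one of them is deleted the others are independent and their likelihood ratio is at most two. Thus no coupling of altered and original data settles the question.

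\subsection{Contributions}

\begin{itemize}
\item We construct a wrapper $R^\dagger$ around any procedure $R$, and prove in Section~\ref{sec:fdr} that it is valid. The proof uses a new principle: after choosing candidate discoveries, one may inspect calibration nulls outside them, decide whether to switch to new candidates, and still calibrate with those nulls.
\item In Section~\ref{sec:emu} we show how to emulate $R$ when the labels of $\ell$ nulls are withheld. The missing nulls are drawn from the masked sample according to random weights. These draws may contain many novelties, but the weights make the average output insensitive to them.
\item Theorem~\ref{thm:main} shows that $R^\dagger$ keeps the power of $R$ on every exchangeable distribution on which $R$ performs reliably within an explicit frontier, provided $(n\wedge m)\pi_1$ is large. It need not know the distribution, the number of novelties or the power of $R$.
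\item Theorem~\ref{thm:price} shows that the frontier is exact. It gives the worst-case price of validity as an explicit function of the sample sizes and the target performance. This includes the regime $n\pi_1\asymp1$, where the NTS is too small to be split.
\end{itemize}
All proofs not given in the text are in the appendices.

\section{Preliminaries}

\subsection{Notation}

Let $\cH_0$ and $\cH_1$ index the nulls and the novelties of the test sample. Their sizes are $m_0$ and $m_1$, and $\pi_0=m_0/m=1-\pi_1$. The parameter $P$ specifies these sets and the joint law of the data. Our only distributional assumption is that of \citet{MLMR}.

\begin{assumption}\label{as}
Given $(X_i)_{i\in\cH_1}$, the $n+m_0$ variables $Y_1,\dots,Y_n,(X_i)_{i\in\cH_0}$ are exchangeable.
\end{assumption}

The sample space is arbitrary, and the novelties may be heterogeneous, dependent or deterministic.

\subsection{Criteria}

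A procedure $R$, possibly randomized, returns a subset of the test sample. Its false and true discovery proportions are
\[
\FDP=\frac{|R\cap\cH_0|}{1\vee|R|},\qquad \TDP=\frac{|R\cap\cH_1|}{1\vee m_1},
\]
with expectations FDR and TDR. It is \emph{valid at level $\alpha\in(0,1)$} if its FDR is at most $\alpha$ for every $P$ satisfying Assumption~\ref{as}. A rejection set \emph{attains} $(\phi,\beta)$ if $\FDP\le\phi$ and $\TDP\ge\beta$.

For $0\le\phi<\pi_0$ and $0<\beta\le1$, put
\begin{equation}\label{eq:rho}
x_0=\frac{\beta\pi_1}{1-\phi},\qquad \rho(\pi_1,\phi,\beta)=\phi\,\frac{1-x_0}{\pi_0-\phi x_0}.
\end{equation}
A set with $\FDP=\phi$ and $\TDP=\beta$ has $x_0m$ elements, and $\rho$ is the proportion of nulls inside it divided by the proportion of nulls outside it. We have $\phi\le\rho\le\phi/\pi_0<1$, with $\rho=\phi$ if $\pi_1=0$ or $\beta=1$. We also use
\[
h_u(x)=\frac{ux}{1-x+ux},
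\]
the number whose odds are $u$ times those of $x$. Note that $\pi_0h_\rho(x_0)=\phi x_0$.

\subsection{Masking}

Shuffle all $n+m$ observations into a vector $W$, and call its indices \emph{points}. Let $T$ be the set of test points and $H\subset T$ the set of novelties. Let $\sigma_1,\dots,\sigma_n$ be the points of $Y_1,\dots,Y_n$, and $\sigma_{n+1},\dots,\sigma_{n+m_0}$ those of the test nulls. Under Assumption~\ref{as}, given $(W,H)$, the sequence $\sigma$ is a uniformly random ordering of the nulls. The statistician knows $W$ and $\sigma_1,\dots,\sigma_n$.

The procedure $R$ to be matched is assumed not to use the order of the observations within either sample. For a model closed under permutations of the test sample this is no restriction, since one may shuffle first. For a set $S$ of $n$ points, $R(S)$ denotes the output of $R$ with $S$ as NTS and the other points as test sample. Every call uses fresh randomness.

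\subsection{Our method}\label{sec:method}

Fix $0<\eps<\alpha\wedge(1-\alpha)$. Put $\gamma=\alpha-\eps$ and $\eta=\eps^4/100$, and let $K$ be a large power of two. The wrapper $R^\dagger$ calls a routine $\Emu(S,J,k)$, defined in Section~\ref{sec:emu}. This routine sees only $W$ and its arguments. It returns either nothing or a set of $k$ points outside $S$.

\paragraph{Search.}
Draw $\ell_0$ uniformly among the powers of two in $[K^2,K^3)$. The \emph{stages} are the numbers $\ell=\ell_0K^i\le n\wedge m$, $i\ge0$. The \emph{sizes} of stage $\ell$ are the integers of the form $k=\lceil(1+\eta/2)^i\rceil$, $i\ge0$, such that
\[
m/\ell<k\le(1-\eps/4)m\qquad\text{and, unless $\ell=\ell_0$,}\qquad k\le Km/\ell .
\]
We maintain a set $S$ of unmasked nulls, a list $\cL$ of candidate sets, a \emph{shield} $J$ and an index $j$. Initially $S$, $\cL$ and $J$ are empty and $j=0$. For each stage $\ell$, in decreasing order:
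\begin{enumerate}
\item Continue reading $\sigma_1,\sigma_2,\dots$, skipping the points of $J$ and adding the others to $S$, until $|S|=n-\ell$.
\item For each size $k$ of the stage, call $\Emu(S,J,k)$ independently $\lceil\log K\rceil$ times.
\item If some call returns a set, replace $\cL$ by the list of returned sets and add all skipped points to $S$. Then $S=\{\sigma_1,\dots,\sigma_j\}$ for a new value of $j$. Replace $J$ by $(\bigcup_{F\in\cL}F)\setminus S$. If no call returns a set, change nothing.
\end{enumerate}
If step~1 finds $|S|>n-\ell$, or would have to read beyond $\sigma_n$, stop and reject nothing.

\paragraph{Certification.}
With the final $j$ and $\cL$, split $\sigma_{j+1},\dots,\sigma_n$ into consecutive blocks $A_1,A_2$ whose sizes differ by at most one. A set $F\in\cL$ of size $xm$ \emph{passes} if
\begin{equation}\label{eq:pass}
|F\cap A_1|/|A_1|\le h_\gamma(x)+3\eta x/\eps .
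\end{equation}
Let $\widehat F$ be the largest passing set, the first in the list in case of ties. Reject $\widehat F\cap T$ if
\begin{equation}\label{eq:cert}
\frac{1+|\widehat F\cap A_2|}{1+|A_2|}\le h_\alpha\bigg(\frac{|\widehat F\cap T|}{m+1}\bigg).
\end{equation}
In all other cases, including $j>n-2$, reject nothing.

The certification step is not new. It is a $\pi_0$-adaptive form of AdaDetect with score $\one_{\widehat F}$, and \eqref{eq:cert} is the Storey-BONuS criterion of \citet{Bonus} with the complement of $\widehat F$ as correction set. Selecting with a separate block of nulls follows Double BONuS and cross-validated AdaDetect.

\section{FDR control}\label{sec:fdr}

The search may unmask most of $A_1\cup A_2$ before deciding to keep $\cL$, so the usual invariance argument does not apply. Validity holds because the decision depends on the order of the nulls outside $J$, whereas certification depends on the positions of the nulls inside $J$.

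To state this precisely, define the \emph{extended procedure}, which may read beyond $\sigma_n$. It stops without rejections only if step~1 finds $|S|>n-\ell$ or exhausts all nulls outside $J$. The output of $R^\dagger$ is either empty or equal to that of the extended procedure. At any step of the latter, let $\cG$ be generated by $(W,H)$, the internal randomness used so far, $(\sigma_1,\dots,\sigma_j)$, and the sequence of points added to $S$ since $j$ was last updated. These $\sigma$-fields increase along the search.

\begin{lemma}\label{lem:shield}
Under Assumption~\ref{as}, the following holds at every step of the extended search, conditionally on $\cG$.
\begin{itemize}
\item[(i)] The positions in $\sigma$ of the nulls of $J$ are distributed as if $(\sigma_{j+1},\dots,\sigma_{n+m_0})$ were a uniformly random ordering of the nulls other than $\sigma_1,\dots,\sigma_j$.
\item[(ii)] Independently of these positions, the relative order of the nulls outside $S\cup J$ is uniform.
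\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:fdr}
For all $n$ and $m$, and whatever the routine $\Emu$, the procedure $R^\dagger$ is valid at level $\alpha$.
\end{theorem}

Both results are proved in Appendix~\ref{app:fdr}. In BONuS, successive candidate regions must shrink. Here they need not be nested, and no test point is discarded along the way.

\section{Constructing candidate sets}\label{sec:emu}

\subsection{Random reweighting}

Let $\mu$ be a probability on a finite set $\Omega$, and let $r,L\ge1$ be integers. Suppose that for each $\xi\in\Omega^r$ we can sample a random vector $f(\xi)$ with nonnegative coordinates and Euclidean norm at most one. Write $\bar f(\nu)$ for the mean of $f(\xi)$ when $\xi\sim\nu^r$. One \emph{reweighting step} turns a probability $\nu$ into a probability $\nu^+$ as follows.
\begin{enumerate}
\item Draw independently $\xi,\xi'\sim\nu^r$ and $i$ uniform on $\{1,\dots,r\}$. Sample $z=f(\xi')$.
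\item For each $y\in\Omega$, let $g(y)\in[0,1]$ be the average of $r$ values of $\langle z,f(\xi_1,\dots,\xi_{i-1},y,\zeta)\rangle$, each with a fresh $\zeta\sim\nu^{r-i}$ and a fresh evaluation of $f$.
\item With a single fair random sign, put $\nu^+(y)=\nu(y)\{1\pm(g(y)-\nu g)\}$, where $\nu g=\int g\,d\nu$.
\end{enumerate}

\begin{lemma}\label{lem:rew}
Let $\nu$ be obtained from $\mu$ by $t$ steps, where $t$ is uniform on $\{0,\dots,L-1\}$. Then $\E\nu=\mu$ and $\E[r\,\KL(\nu\|\mu)]\le L$. Moreover, for every fixed $\Omega_0\subset\Omega$,
\begin{equation}\label{eq:rew}
\E\Big[\nu(\Omega_0)^{6r}\,\big\|\bar f(\nu)-\bar f\big(\nu(\cdot\mid\Omega_0)\big)\big\|^4\Big]\le\frac1L ,
\end{equation}
the integrand being zero when $\nu(\Omega_0)=0$.
\end{lemma}

The construction does not know $\Omega_0$, which will be the set of masked nulls. Yet for large $L$, sampling from $\nu$ gives nearly the same mean output as sampling from its restriction to $\Omega_0$, as long as $\nu(\Omega_0)^r$ is not too small. The idea of tilting a measure by a martingale, and of paying for correlations with a bounded potential, comes from stochastic localization \citep{Eldan} and the pinning lemma \citep{Montanari}. Here the tilts are read off the outputs of an algorithm. The entropy bound ensures that events which are very rare under $\mu^r$ remain rare under $\nu^r$.

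\subsection{The emulator}

Let $|S|=n-\ell$ with $1\le\ell\le n\wedge m$, and let $k\le m$ and $|J|\le\eta m$. (For large $K$, every call made by the search satisfies these conditions; see \eqref{eq:J}.) Let $U$ be the set of the $m+\ell$ points outside $S$. Take $r=2\ell$, and let $\mu$ be uniform on $\Omega=U\setminus J$.

If $\xi\in\Omega^r$ has fewer than $\ell$ distinct entries, put $Q(\xi)=\emptyset$. Otherwise, let $D$ consist of its first $\ell$ distinct entries, run $R(S\cup D)$, and let $Q(\xi)$ be the output, thinned uniformly at random to $k$ points if it is larger. Put $f(\xi)=\one_{Q(\xi)}/\sqrt k\in\mathbb R^U$. The routine $\Emu(S,J,k)$ is the following.
\begin{enumerate}
\item Generate $\nu$ as in Lemma~\ref{lem:rew}. If $r\,\KL(\nu\|\mu)>L^2$, return nothing.
\item Independently for each $y\in U$, draw $\xi\sim\nu^r$ and include $y$ in a set $G$ if $y\in Q(\xi)$.
\item If $|G|<\eta k$, return nothing. Otherwise enlarge or reduce $G$, by any fixed rule, to a set of $k$ points of $U$, and return it.
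\end{enumerate}

Fix $\phi\in[0,1)$ and $\beta\in(0,1]$. For a set $S'$ of $n$ nulls, let $b(S')$ be the probability, given $(W,H)$, that $R(S')$ fails to attain $(\phi,\beta)$. Let $\bar b(S,J)$ be the average of $b(S\cup D)$ over the $\ell$-subsets $D$ of $U\setminus(J\cup H)$, or $1$ if there are none.

\begin{proposition}\label{prop:emu}
For every $0<\eta\le1/10$ and $M\ge1$ there exist $L$ and $\delta_1>0$ with the following property. Fix $W,H,S,J$ such that $S\cap H=\emptyset$ and
\[
|J|\le\eta m,\qquad \ell\pi_1\le M,\qquad m_1\ge1/\delta_1,\qquad \bar b(S,J)\le\delta_1 .
\]
\begin{itemize}
\item[(i)] Let $w=\beta m_1\wedge(1-\phi)k$. If $k\ge\eta m_1$ and $w\ge2\eta k$, then with probability at least $\pi_0-4\eta$ the emulator returns a set containing at least $w-\eta k$ novelties.
\item[(ii)] If $\eta(1-\phi)k\ge8m_1$, the emulator returns a set with probability at most $(9\ell\pi_1+2/k)/\eta$.
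\end{itemize}
\end{proposition}

The proofs are in Appendix~\ref{app:emu}. In $R^\dagger$ we use the value of $L$ corresponding to $M=K^3$.

\section{Power results}\label{sec:power}

\subsection{Matching an arbitrary procedure}

\begin{theorem}\label{thm:main}
Let $0<\eps<\alpha\wedge(1-\alpha)$. There exist $K$, $C$ and $\delta>0$, depending only on $(\alpha,\eps)$, such that the following holds for all $n$, $m$ and $R$. The valid procedure $R^\dagger$ calls $R$ at most $Cm^2$ times. Let $P$ satisfy Assumption~\ref{as}, and suppose that
\begin{equation}\label{eq:cond}
(n\wedge m)\pi_1\ge C,\qquad \beta\ge\eps,\qquad \phi\le\pi_0-\eps,\qquad \rho(\pi_1,\phi,\beta)\le\alpha-\eps .
\end{equation}
If $R$ attains $(\phi,\beta)$ with probability at least $1-\delta$ under $P$, then $R^\dagger$ attains $(\alpha,\beta-\eps)$ with probability at least $1-\eps$ under $P$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The hypothesis concerns $R$ at the single distribution $P$. Nothing is assumed at nearby distributions or at other sample sizes. The condition $\phi\le\pi_0-\eps$ only says that $R$ is more accurate than the rule that rejects everything.

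\begin{corollary}\label{cor}
Let $\cP_m$ be any models satisfying Assumption~\ref{as} on which, uniformly, $\pi_1\to0$ and $(n\wedge m)\pi_1\to\infty$. Suppose some procedure attains $(\alpha+o(1),\beta_m(P))$ with probability tending to one, uniformly over $P\in\cP_m$. Then a procedure valid at level $\alpha$ has TDR at least $\beta_m(P)-o(1)$, uniformly over $\cP_m$.
\end{corollary}

\begin{proof}
For small fixed $\eps$, eventually $\rho\le(\alpha+o(1))/\pi_0\le\alpha+\eps$. Run $R^\dagger$ at level $\alpha+2\eps$ and keep its output with probability $\alpha/(\alpha+2\eps)$. This is valid at level $\alpha$. Its TDR is at least $\beta_m(P)-O(\eps)$, by Theorem~\ref{thm:main} if $\beta_m(P)\ge\eps$ and trivially otherwise. Now let $\eps\to0$ slowly.
\end{proof}

In this regime, a sharp threshold for reliable recovery is therefore also the sharp threshold for valid procedures, whatever the model. For any fixed tolerance, the same holds within the class of polynomial-time procedures. So as long as $(n\wedge m)\pi_1\to\infty$, the difficulty with sparse novelties noted by \citet{MLMR} is not caused by validity.

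\subsection{The exact price}

Let $m\to\infty$, and let $n$ and a nominal number of novelties $s$ depend on $m$ so that
\[
n\to\infty,\qquad s\to\infty,\qquad s/m\to\pi,\qquad ns/m\to c\in(0,\infty].
\]
Fix $\beta\in(0,1]$ and $\phi\in[0,\alpha]$ with $\phi<1-\pi$. Consider sequences of models $\cP=(\cP_m)$ whose members satisfy Assumption~\ref{as} and have $m_1/s\to1$ uniformly. Call $\cP$ \emph{solvable} if some sequence of procedures attains $(\phi+\eps,\beta-\eps)$ with probability tending to one, uniformly over $\cP_m$, for every $\eps>0$. The best probability with which a valid procedure reaches the same power is
\[
\cV(\cP)=\lim_{\eps\downarrow0}\ \liminf_{m\to\infty}\ \sup_{R'\text{ valid at level }\alpha}\ \inf_{P\in\cP_m}P\big(\TDP(R')\ge\beta-\eps\big).
\]

Let $\Pi(y,t)=\P(N_y+\Upsilon\le t)$, where $N_y$ is Poisson with mean $y$ and $\Upsilon$ is an independent uniform variable on $[0,1]$. If $c<\infty$, put $\lambda=c\beta/(1-\phi)$ and define $\tau$ by
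\begin{equation}\label{eq:tau}
\max_{0\le u\le1}u\,\Pi(\lambda u,\tau)=\alpha .
\end{equation}
The left side is continuous and strictly increasing in $\tau\ge0$, from $0$ to $1$, so $\tau$ is well defined.

\begin{theorem}\label{thm:price}
In this setting,
\[
\min_{\cP\text{ solvable}}\cV(\cP)=
\begin{cases}
1\wedge\dfrac{\alpha}{\rho(\pi,\phi,\beta)}&\text{if }c=\infty,\\[2ex]
\Pi(\lambda\phi,\tau)&\text{if }c<\infty,
\end{cases}
\]
with $\alpha/0=\infty$. In both cases the minimum is attained by a model of independent Bernoulli observations with known null and alternative distributions.
\end{theorem}

The proof is in Appendix~\ref{app:price}. Three consequences follow.
\begin{itemize}
\item For $\phi>0$, validity is free in every solvable model if and only if $c=\infty$ and $\rho\le\alpha$. Thus neither the frontier nor the condition on $n\pi_1$ in \eqref{eq:cond} can be relaxed.
\item When $c=\infty$, a model is worth at most the factor $\rho/\phi$ in the FDR level. This is the reciprocal of the proportion of nulls among the points not rejected. Its source is the familiar non-identifiability of $\pi_0$ \citep{GW}. The theorem shows that there is no other source.
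\item For $\phi=0$ and $\alpha\le1/e$, validity is free in every solvable model if and only if $c\beta\ge1/(e\alpha)$. In comparison, BH with empirical $p$-values cannot return a set of about $\beta s$ points unless $c\beta\ge1/\alpha$.
\end{itemize}

\subsection{Guarantees in expectation do not transfer}

The competitor above must succeed with high probability. Bounds on its FDR and TDR would not suffice.

\begin{proposition}\label{prop:exp}
For each $\theta\in(0,1)$ there is a sequence of models satisfying Assumption~\ref{as}, with $n=m$, $m_1\to\infty$ and $\pi_1\to0$, such that one procedure has FDR zero and TDR at least $1-\theta$ throughout the model, while every procedure valid at level $\alpha$ has worst-case TDR at most $\alpha/\theta+\theta/2+o(1)$.
\end{proposition}

For small $\alpha$ and $\theta=\sqrt{2\alpha}$, the two bounds are $1-\sqrt{2\alpha}$ and $\sqrt{2\alpha}+o(1)$. The proof is in Appendix~\ref{app:exp}.

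\section{Conclusion and discussion}

Among all models in which a given performance can be reliably attained, the one-bit model is the most costly for valid procedures. Dimension, dependence and the complexity of the score affect what can be attained, but they add nothing to the worst-case cost of certifying it. The feature of AdaDetect that makes this possible is that it withholds only the labels of the calibration nulls and keeps all observed values.

\subsection{Limitations}

\begin{itemize}
\item \emph{Constants.} Our proof gives values of $C$ and $1/\delta$ that are triply exponential in a power of $1/\eps$. The wrapper establishes what is possible, and we do not propose it for use in its present form.
\item \emph{Worst case.} A particular model can have a larger value of $\cV$ than the minimum, for instance if it makes $\pi_0$ identifiable.
\item \emph{Scope.} The power results do not cover a bounded number of novelties, or competitors that use side information attached to the indices of the test sample.
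\end{itemize}

\subsection{Future work}

The best dependence of $\delta$ on $\eps$ in Theorem~\ref{thm:main} is unknown. It would also be useful to find the price of validity for heterogeneous or directional nulls, where Assumption~\ref{as} fails.

\appendix

\section{Proofs for Section~\ref{sec:fdr}}\label{app:fdr}

\subsection{Proof of Lemma~\ref{lem:shield}}

In a uniformly random ordering of a finite set, the positions of the elements of a given subset are independent of the relative order of the other elements, and that order is uniform. We now argue by induction. The claim holds initially.

Step~1 adds to $\cG$ an initial segment, of $\cG$-measurable length, of the order of the nulls outside $S\cup J$. It does not record which points were skipped, or how many. Both properties are therefore preserved. Step~2 adds only independent randomness.

Suppose that step~3 updates $j$. Everything done so far is a function of $W$, the internal randomness and the entries of $\sigma$ already read, and the new $j$ is the number of these entries. Thus $j$ is a stopping time for $\sigma$. Given the new $\cG$, the ordering $(\sigma_{j+1},\dots,\sigma_{n+m_0})$ is uniform and the new $J$ is fixed. The first observation gives the claim. \qed

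\subsection{Proof of Theorem~\ref{thm:fdr}}

It suffices to treat the extended procedure. Condition on the final $\cG$, which determines $j$, $\cL$ and whether the search stopped early. We may assume that it did not, and that $j\le n-2$. Every set in $\cL$ lies in $J\cup\{\sigma_1,\dots,\sigma_j\}$, so the output depends only on the positions of the nulls of $J$. By Lemma~\ref{lem:shield}(i), we may compute its law as if $(\sigma_{j+1},\dots,\sigma_{n+m_0})$ were uniform.

The rest is the hypergeometric argument of \citet[Lemma~1]{Bonus}. Condition also on $A_1$, which determines $\widehat F$ if it exists. Let $D=|\widehat F\cap A_2|$, let $B=|\widehat F\cap T|$, and let $V$ be the number of nulls in $\widehat F\cap T$. The sum $t=D+V$ is fixed, and $D$ has probability function $p(d)\propto\binom{|A_2|}{d}\binom{m_0}{t-d}$. Condition \eqref{eq:cert} reads
\[
(1+D)(m+1-B)\le\alpha B(|A_2|-D).
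\]
Since $m-B\ge m_0-V$, it follows that
\[
\FDP\le\alpha\,\frac{V(|A_2|-D)}{(1+D)(m_0+1-V)}=\alpha\,\frac{p(D+1)}{p(D)} .
\]
The right side has expectation at most $\alpha$. \qed

\section{Proofs for Section~\ref{sec:emu}}\label{app:emu}

\subsection{Proof of Lemma~\ref{lem:rew}}

Consider one step, conditionally on its starting measure $\nu$. The random sign gives $\E\nu^+=\nu$, which proves the first claim. It also gives
\[
\E\,\KL(\nu^+\|\mu)-\KL(\nu\|\mu)=\E\,\KL(\nu^+\|\nu)\le\E\,\chi^2(\nu^+\|\nu)=\E\,\Var_\nu(g).
\]
Let $\bar g(y)=\E[g(y)\mid z,i,\xi_1,\dots,\xi_{i-1}]$. Given $z$ and $i$, the mean of $\Var_\nu(\bar g)$ is the variance of the $i$th increment of the Doob martingale of $\langle z,f(\xi)\rangle\in[0,1]$. These $r$ variances sum to at most $1/4$, so $\E\,\Var_\nu(\bar g)\le1/(4r)$. Each $g(y)-\bar g(y)$ is conditionally centered with variance at most $1/(4r)$. Hence $\E\,\Var_\nu(g)\le1/(2r)$, and the second claim follows by summing over the steps.

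Now let $q=\nu(\Omega_0)>0$, $\nu'=\nu(\cdot\mid\Omega_0)$ and $d=\bar f(\nu')-\bar f(\nu)$. Then
\[
\nu^+(\Omega_0)=q\pm\Delta,\qquad \Delta=q\,|\nu'g-\nu g|,
\]
with a fair sign independent of $\Delta$. Changing the coordinates from $\nu$ to $\nu'$ one at a time, we obtain for fixed $z$
\[
\langle z,d\rangle=\sum_{i=1}^r\E_{(\xi_1,\dots,\xi_{i-1})\sim(\nu')^{i-1}}\big[\nu'\bar g-\nu\bar g\big].
\]
Since $\nu'\le\nu/q$, Jensen's inequality yields
\[
\E|\langle z,d\rangle|\le rq^{1-r}\,\E|\nu'g-\nu g|=rq^{-r}\,\E\Delta .
\]
On the other hand, $d=\E[z\,(q^{-r}\one\{\xi'\in\Omega_0^r\}-1)]$, and the scalar factor is at most $q^{-r}$ in absolute value. Therefore
\[
\|d\|^2\le q^{-r}\,\E|\langle z,d\rangle|\le rq^{-2r}\,\E\Delta .
\]
In the binomial expansion of $(q\pm\Delta)^{2r}$, the odd terms have mean zero and the even terms are nonnegative. Thus
\[
\E\,\nu^+(\Omega_0)^{2r}-q^{2r}\ge\binom{2r}{2}q^{2r-2}\,\E\Delta^2\ge r^2q^{2r}(\E\Delta)^2\ge q^{6r}\|d\|^4 .
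\]
If $q=0$, both ends are zero. Take expectations and sum over $L$ steps. The left sides telescope to at most one, which proves \eqref{eq:rew}. \qed

\subsection{Proof of Proposition~\ref{prop:emu}}

Put $q_*=\exp(-2M/\eta^2)$ and choose $L$ so that
\begin{equation}\label{eq:L}
\frac1L+\frac{(8/\eta^2)^4}{Lq_*^6}\le\frac\eta2 .
\end{equation}
Define $e(\xi)=0$ if $\xi$ has an entry in $H$. Otherwise, let $e(\xi)=1$ if $\xi$ has fewer than $\ell$ distinct entries, and $e(\xi)=b(S\cup D)$ if not.

Having fewer than $\ell$ distinct entries requires at least $\ell$ pairs of equal entries. Under $\mu^r$ this has probability at most $\binom{2\ell}{2}/(\ell|\Omega|)\le3\ell/m\le3M\delta_1$. Given that $\xi$ avoids $H$ and has enough distinct entries, $D$ is uniform. Hence $\mu^re\le(3M+1)\delta_1$. The data-processing inequality gives
\[
r\,\KL(\nu\|\mu)=\KL(\nu^r\|\mu^r)\ge(\nu^re)\log(1/\mu^re)-\log2 .
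\]
We can therefore choose $\delta_1\le\eta^4/64$ so small that
\begin{equation}\label{eq:e}
r\,\KL(\nu\|\mu)\le L^2\quad\Longrightarrow\quad\nu^re\le\eta q_*/8 .
\end{equation}
Given $\nu$, points enter $G$ independently, with probabilities given by the vector $v=\sqrt k\,\bar f(\nu)$, and $\|v\|_1\le k$. Note also that $\E\,\nu(H)=\mu(H)\le\pi_1/(1-\eta)$.

\emph{(i)} By Markov's inequality, $\nu(H)\le(\pi_1/\eta)\wedge(1-\eta)$ except with probability
\[
\max\Big\{\frac{\eta}{1-\eta},\frac{\pi_1}{(1-\eta)^2}\Big\}\le\pi_1+3\eta .
\]
On that event, $(1-\nu(H))^r\ge\exp\{-r\nu(H)/(1-\nu(H))\}\ge q_*$. Let $\nu'=\nu(\cdot\mid\Omega\setminus H)$. By Lemma~\ref{lem:rew}, Markov's inequality and \eqref{eq:L}, outside a further event of probability $\eta/2$ we also have
\[
r\,\KL(\nu\|\mu)\le L^2,\qquad \|\bar f(\nu)-\bar f(\nu')\|\le\eta^2/8 .
\]

Fix such a $\nu$, and let $v'=\sqrt k\,\bar f(\nu')$. An output that attains $(\phi,\beta)$ contains on average at least $w$ novelties after thinning. Since $(\nu')^r\le\nu^r/q_*$ and $w\le k$, \eqref{eq:e} gives $\langle v',\one_H\rangle\ge w-\eta k/8$. By Cauchy--Schwarz and $m_1\le k/\eta$,
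\[
|\langle v-v',\one_H\rangle|\le\sqrt{km_1}\,\eta^2/8\le\eta k/8 .
\]
Both $|G|$ and $|G\cap H|$ have variance at most $k$. By Chebyshev's inequality, except with probability $32/(\eta^2k)\le32\delta_1/\eta^3\le\eta/2$,
\[
|G\cap H|\ge w-\eta k/2\ge\eta k,\qquad |G|\le k+\eta k/4 .
\]
Then a set is returned, and it contains at least $w-\eta k$ novelties. The failure probabilities sum to at most $\pi_1+4\eta$.

\emph{(ii)} An output that attains $(\phi,\beta)$ has at most $m_1/(1-\phi)\le\eta k/8$ points. If $\nu$ survives step~1, then \eqref{eq:e} gives
\[
\|v\|_1\le\eta k/8+k\,\{r\nu(H)+\eta/8\}.
\]
By Markov's inequality, $r\nu(H)\le\eta/4$ except with probability $9\ell\pi_1/\eta$. In that case $|G|$ has mean and variance at most $\eta k/2$, so $\P(|G|\ge\eta k\mid\nu)\le2/(\eta k)$. \qed

\section{Proofs for Section~\ref{sec:power}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

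Constants in $O(\cdot)$ depend only on $(\alpha,\eps)$, and $o_K(1)$ denotes a quantity tending to zero as $K\to\infty$, uniformly in everything except $(\alpha,\eps)$. We choose $K$ large, then $L$ and $\delta_1$ from Proposition~\ref{prop:emu} with $M=K^3$, and finally $\delta$ small and $C\ge K^4\vee\delta_1^{-1}$ large.

Each stage makes at most $\Lambda=O(\log^2K)$ calls to the emulator. A call at stage $\ell$ runs $R$ at most $7L\ell m$ times, so the total is at most $14\Lambda Lm^2$. Put $\kappa=\log^3K$, so that $\Lambda/\kappa=o_K(1)$. Note that $\pi_0\ge\eps$, $1-\phi\ge\eps$ and $m_1\ge C$. We analyze the extended procedure, and check in Step~3 that it coincides with $R^\dagger$ with high probability.

\paragraph{Step 1: a target size.}
The function $\psi(x)=x-\pi_0h_\gamma(x)$ is concave on $[0,1]$, with $\psi(0)=0$ and $\psi(1)=\pi_1$. For $x\le1-\eps/4$,
\begin{equation}\label{eq:psi}
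x\ge\psi(x)\ge x-h_\gamma(x)\ge(1-\gamma)x(1-x)\ge\eps^2x/4 .
\end{equation}
Let $x_1$ be the largest $x\le1-\eps/4$ with $\psi(x)\le\beta\pi_1$. We have $1-x_0\ge\pi_0-\phi\ge\eps$. Also $\rho\le\gamma$ gives $\psi(x_0)\le x_0-\phi x_0=\beta\pi_1$. Hence $x_1\ge x_0\ge\eps\pi_1$, while \eqref{eq:psi} gives $x_1\le4\pi_1/\eps^2$.

As $m_1\ge C$, there is an integer $k^*=x^*m$ of the form $\lceil(1+\eta/2)^i\rceil$ with $(1-\eta)x_1\le x^*\le x_1$. It satisfies
\begin{equation}\label{eq:target}
\eps m_1/2\le k^*\le4m_1/\eps^2,\qquad (\beta-\eps/2)\pi_1\le\psi(x^*)\le\beta\pi_1 .
\end{equation}
Indeed, $\psi(x^*)>\beta\pi_1$ would imply $\psi(x_1)>\beta\pi_1$, by concavity on $[x^*,1]$. For the lower bound, either $\psi(x_1)=\beta\pi_1$, or $x_1=1-\eps/4$ and $\psi(x_1)\ge(1-\eps/4)\pi_1$. In both cases $\psi(x^*)\ge(1-\eta)\psi(x_1)$ by concavity.

Since $x^*\ge(1-\eta)x_0$, the number $w=\beta m_1\wedge(1-\phi)k^*$ satisfies
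\begin{equation}\label{eq:w}
w/m\ge(1-\eta)\beta\pi_1\ge\psi(x^*)-\eta x^*\ge2\eta x^* .
\end{equation}

\paragraph{Step 2: a target stage.}
With probability $1-O(\log\kappa/\log K)=1-o_K(1)$, none of the numbers $\ell_0K^i\pi_1$, $i\in\mathbb Z$, lies in $[1/\kappa,\kappa]$. Condition on such an $\ell_0$, which is independent of the data. Let $\ell^*$ be the smallest $\ell_0K^i$, $i\ge0$, with $\ell^*\pi_1>\kappa$. Either $\ell^*=\ell_0$ or $\ell^*\pi_1<K/\kappa$. Thus
\[
\kappa<\ell^*\pi_1\le K^3,\qquad \ell^*\le(n\wedge m)/K,
\]
and $\ell^*$ is a stage. By \eqref{eq:target}, $k^*$ is one of its sizes when $K$ is large: we have $m/\ell^*<m_1/\kappa$, and $Km/\ell^*>\kappa m_1$ unless $\ell^*=\ell_0$. The $i$th stage after $\ell^*$, if it exists, has $\ell\pi_1<K^{1-i}/\kappa$, and all its sizes exceed $m/\ell>\kappa m_1$.

\paragraph{Step 3: the shield is small.}
At steps 1 and 2 of any stage, $J$ is empty or was created at an earlier stage $\ell'\ge K^3$. In the latter case $|J|\le\Lambda Km/\ell'$ and $n-j\le\ell'$. Hence, for large $K$,
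\begin{equation}\label{eq:J}
|J|\le\Lambda m/K^2\le\eta m,\qquad (n-j)_+\,|J|/m_0\le\Lambda K/\eps .
\end{equation}
Let $N$ be the number of points of $J$ among $\sigma_{j+1},\dots,\sigma_n$. By Lemma~\ref{lem:shield}(i),
\begin{equation}\label{eq:N}
\E[N\mid\cG]\le\Lambda K/\eps,\qquad \P(N=0\mid\cG)\ge(1-|J|/m_0)^{(n-j)_+}\ge e^{-2\Lambda K/\eps}.
\end{equation}
The probability that $N>\ell/2$ at some stage $\ell$ is therefore at most $\sum_\ell2\Lambda K/(\eps\ell)=O(\Lambda/K)$. Outside that event, induction shows that at most $n-\ell/2$ entries of $\sigma$ have been read by the end of stage $\ell$. The search then never stops early, and $R^\dagger$ equals the extended procedure.

\paragraph{Step 4: the final list.}
Consider step~2 of a stage. Given $\cG$ and $N=0$, Lemma~\ref{lem:shield}(ii) shows that the true NTS $S^*=\{\sigma_1,\dots,\sigma_n\}$ equals $S\cup D$, with $D$ a uniform $\ell$-subset of $U\setminus(J\cup H)$. By \eqref{eq:N},
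\[
\bar b(S,J)\le e^{2\Lambda K/\eps}\,\E[b(S^*)\mid\cG].
\]
By hypothesis $\E\,b(S^*)\le\delta$. By Doob's maximal inequality, with probability at least $1-\sqrt\delta$ the conditional expectation is at most $\sqrt\delta$ at every stage. For small $\delta$, Proposition~\ref{prop:emu} then applies at stage $\ell^*$ and at all later stages.

By part (i) and \eqref{eq:w}, each of the $\lceil\log K\rceil$ calls of size $k^*$ at stage $\ell^*$ has probability at least $\pi_0-4\eta\ge\eps/2$ of returning a set $F^*$ with $|F^*\cap H|/m\ge\psi(x^*)-2\eta x^*$. Writing $a(F)=|F\setminus H|/m_0$, such a set satisfies
\begin{equation}\label{eq:Fstar}
a(F^*)\le h_\gamma(x^*)+2\eta x^*/\eps .
\end{equation}
At later stages, $1/k<\ell/m\le\ell\pi_1$. By part (ii), the probability that some later call returns a set is at most $\Lambda\sum_{i\ge1}11K^{1-i}/(\eta\kappa)=o_K(1)$.

So, except with probability $\sqrt\delta+o_K(1)$, the final list comes from stage $\ell^*$, it contains a set $F^*$ of size $k^*$ satisfying \eqref{eq:Fstar}, and $\ell^*/2\le n-j\le\ell^*$. This event belongs to the final $\cG$, on which we now condition.

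\paragraph{Step 5: certification.}
Consider $F\in\cL$ of size $xm$ with $x\ge x^*$. Its points among $\sigma_1,\dots,\sigma_j$ belonged to the previous shield, so their number is at most $\Lambda m/\ell^*\le\Lambda m_1/\kappa=o_K(1)\,xm$. Also $a(F)\le x/\eps$ and $\ell^*\le m/K$. Hence $F$ contains a fraction $a(F)-o_K(1)\,x$ of the $m_0+n-j$ remaining nulls.

By Lemma~\ref{lem:shield}(i), the counts $|F\cap A_1|$ and $|F\cap A_2|$ are hypergeometric, and $x|A_i|\ge\eps\kappa/10$. Chebyshev's inequality and a union bound show that, except with probability $O(\Lambda/\kappa)$,
\begin{equation}\label{eq:acc}
\big|\,|F\cap A_i|/|A_i|-a(F)\,\big|\le\eta x\qquad\text{for $i=1,2$ and all such $F$.}
\end{equation}

Assume \eqref{eq:acc}. By \eqref{eq:Fstar}, $F^*$ passes. So $\widehat F$ exists and has size $xm$ with $x^*\le x\le1-\eps/4$. By \eqref{eq:pass} and \eqref{eq:acc}, the number $a=a(\widehat F)$ satisfies $a\le h_\gamma(x)+4\eta x/\eps$. With \eqref{eq:psi}, this gives
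\[
\pi_1\ge|\widehat F\cap H|/m=x-\pi_0a\ge\psi(x)-4\eta x/\eps\ge\eps^2x/8 .
\]
By concavity and \eqref{eq:target}, $\psi(x)\ge\psi(x^*)\wedge\pi_1\ge(\beta-\eps/2)\pi_1$. Using $x\le8\pi_1/\eps^2$, we conclude that
\[
|\widehat F\cap H|/m_1\ge\beta-\eps/2-32\eta/\eps^3\ge\beta-\eps .
\]

Next we check \eqref{eq:cert}. For large $K$, its left side is at most $a+2\eta x\le h_\gamma(x)+6\eta x/\eps$. The set $\widehat F$ has at most $\Lambda m_1/\kappa+\ell^*(a+\eta x)=o_K(1)\,xm$ points in the NTS, so $|\widehat F\cap T|/(m+1)\ge(1-\eta)x$. We have $h_\alpha'\le1/\alpha\le1/\eps$ and $\partial_uh_u(x)\ge x(1-x)\ge\eps x/4$. The right side of \eqref{eq:cert} is therefore at least
\[
h_\alpha(x)-\eta x/\eps\ge h_\gamma(x)+\eps^2x/4-\eta x/\eps .
\]
As $7\eta/\eps\le\eps^2/4$, condition \eqref{eq:cert} holds.

The same bounds give $a\le h_\alpha(x)$, that is, $a(1-x)\le\alpha x(1-a)$. The inequality $x-\pi_0a\le\pi_1$ reads $\pi_0(1-a)\le1-x$. Removing NTS points from $\widehat F$ can only lower its proportion of nulls, so $\FDP\le\pi_0a/x\le\alpha$.

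The total failure probability is $\sqrt\delta+o_K(1)$, which is at most $\eps$ for our choice of constants. \qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

\paragraph{Achievability when $c=\infty$.}
Let $\cP$ be solvable, write $\rho=\rho(\pi,\phi,\beta)$, and take $\alpha'\in(\alpha\vee\rho,1)$. The function in \eqref{eq:rho} is continuous. So for small $\eps$ and large $m$, Theorem~\ref{thm:main} applies at level $\alpha'$ to the pair $(\phi+\eps,\beta-\eps)$, throughout $\cP_m$. Keep the output with probability $\alpha/\alpha'$ and otherwise reject nothing; such randomization between levels is also used by \citet{NW}. The resulting procedure is valid at level $\alpha$, and has $\TDP\ge\beta-2\eps$ with probability at least $(1-\eps)\alpha/\alpha'$. Let $\eps\downarrow0$ and then $\alpha'\downarrow\alpha\vee\rho$.

\paragraph{Achievability when $c<\infty$.}
Here $\pi=0$ and $n/m\to0$. Let $k=\lceil\beta s/(1-\phi)\rceil$, so that $nk/m\to\lambda$. For $0\le i\le k$, let $D_i$ count how many of $i$ given objects are drawn when $n$ objects are sampled without replacement from $n+m$. Let $\tau_m$ be the largest $t$ such that
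\[
\max_{0\le i\le k}\ (i/k)\,\P(D_i+\Upsilon\le t)\le\alpha .
\]
The total variation distance between $D_i$ and $N_{\lambda i/k}$ tends to zero uniformly in $i$. Hence $\tau_m\to\tau$.

Fix a small $\eta$, take $L$ from Proposition~\ref{prop:emu} with $M=c+1$, and call $\Emu(\emptyset,\emptyset,k)$ once. Thus $\ell=n$ and no label is used. If it returns a set $F$, let $D$ be the number of NTS points in $F$, and reject $F\cap T$ if $D+\Upsilon\le\tau_m$.

Under any $P$ satisfying Assumption~\ref{as}, condition on $(W,H,F)$, and let $i$ be the number of nulls in $F$. The FDP of $F\cap T$ is at most $i/k$. Since $m_0\le m$, the count $D$ is stochastically at least $D_i$. The procedure is therefore valid.

Now let $P\in\cP_m$, and apply Proposition~\ref{prop:emu}(i) to the pair $(\phi+\eta,\beta-\eta)$. Its hypotheses hold with probability $1-o(1)$, because $\E\,\bar b(\emptyset,\emptyset)\to0$. With probability at least $1-4\eta-o(1)$, we get $i/k\le\phi+O(\eta)$ and $|F\cap H|\ge(\beta-O(\eta))m_1$, with constants depending only on $(\phi,\beta)$. Since $m_0/m\to1$, such a set is rejected with conditional probability at least $\Pi(\lambda(\phi+O(\eta)),\tau)-o(1)$. All of this is uniform over $\cP_m$. Letting $\eta\downarrow0$ gives $\cV(\cP)\ge\Pi(\lambda\phi,\tau)$.

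\paragraph{Converse.}
Put $p=s/m$, $x=\beta p/(1-\phi)$ and $\rho_m=\rho(p,\phi,\beta)$. Let $\cP_m$ consist of all laws with independent observations such that $|m_1-s|\le s^{2/3}$, the novelties are $\mathrm{Bernoulli}(\beta)$, and the nulls are Bernoulli with parameter
\[
\phi x/(1-p)=h_{\rho_m}(x).
\]
Rejecting the test points equal to $1$ shows that $\cP$ is solvable.

For $u\in[0,1]$, let $\mathbb Q_u$ be the law under which all observations are independent, the NTS is $\mathrm{Bernoulli}(h_u(x))$ and the test sample is $\mathrm{Bernoulli}(x)$. Make each test point of the model above a novelty independently with probability $p$. This produces $\mathbb Q_{\rho_m}$, and $|m_1-s|\le s^{2/3}$ with probability $1-o(1)$. So every procedure $R'$ satisfies
\begin{equation}\label{eq:mix}
\inf_{P\in\cP_m}P(R'\ne\emptyset)\le\mathbb Q_{\rho_m}(R'\ne\emptyset)+o(1).
\end{equation}

The law $\mathbb Q_u$ also arises if each test point is independently a $\mathrm{Bernoulli}(h_u(x))$ null with probability $1-x+ux$, and otherwise a novelty equal to $1$. Under this mixture, the conditional probability of being null given the data, or local FDR \citep{SC}, is $u$ for a test point equal to $1$, and one for a test point equal to $0$. A valid procedure controls the FDR under every component of the mixture. Therefore
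\begin{equation}\label{eq:lfdr}
u\,\mathbb Q_u(R'\ne\emptyset)\le\alpha\qquad\text{for all }u\in[0,1].
\end{equation}
Taking $u=\rho_m$ and using \eqref{eq:mix} gives $\cV(\cP)\le1\wedge\alpha/\rho$. This settles the case $c=\infty$.

Let $c<\infty$, so that $\rho_m\to\phi$ and $nx\to\lambda$. Take any sequence of valid procedures. Let $t_m(d)$ be the probability of making a rejection when the NTS is a uniformly random arrangement of $d$ ones and $n-d$ zeros, and the test sample is independent and i.i.d.\ $\mathrm{Bernoulli}(x)$. Along a subsequence, $t_m$ converges pointwise to some $t:\mathbb N\to[0,1]$. Under $\mathbb Q_u$, the number of ones in the NTS converges in total variation to $N_{\lambda u}$. Hence the right side of \eqref{eq:mix} converges to $\E\,t(N_{\lambda\phi})$, and \eqref{eq:lfdr} gives $u\,\E\,t(N_{\lambda u})\le\alpha$ for all $u$.

Let $u^*$ attain the maximum in \eqref{eq:tau}. Then $u^*>\alpha\ge\phi$ and $\E\,t(N_{\lambda u^*})\le\Pi(\lambda u^*,\tau)$. The likelihood ratio of $N_{\lambda\phi}$ with respect to $N_{\lambda u^*}$ is nonincreasing. The Neyman--Pearson lemma therefore gives $\E\,t(N_{\lambda\phi})\le\Pi(\lambda\phi,\tau)$, and so $\cV(\cP)\le\Pi(\lambda\phi,\tau)$. \qed

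\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

Let $s\to\infty$ through even integers, and put $g=\lfloor\theta2^s\rfloor$ and $n=m=gs/2$. The $2m$ observations consist of $s$ copies of each of the values $1,\dots,g$. A member of the model specifies one value and $s$ test positions. The copies of that value occupy these positions and are the novelties. The other observations are arranged uniformly at random.

Call a value \emph{complete} if all its copies lie in the test sample, and let $Z$ be the number of complete values. Consider the procedure that rejects the copies of the complete value if $Z=1$, and nothing otherwise. It makes no false discovery. Each null value is complete with probability at most $2^{-s}$, so its TDR is at least $1-\theta$.

Let $P_\circ$ be the law under which all $2m$ observations are null and arranged uniformly at random. The uniform mixture $\bar P$ of the model has density $Z/\E_\circ Z$ with respect to $P_\circ$. Since $s^2/m\to0$, we have $\E_\circ Z\to\theta$, and moreover $\E_\circ Z(Z-1)\le g^22^{-2s}\le\theta^2$. A valid procedure $R'$ has $P_\circ(R'\ne\emptyset)\le\alpha$. Using $Z\le1+Z(Z-1)/2$, we obtain
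\[
\bar P(R'\ne\emptyset)\le\frac{\alpha+\theta^2/2}{\E_\circ Z}=\frac\alpha\theta+\frac\theta2+o(1).
\]
The left side is an upper bound on the worst-case TDR of $R'$. \qed

\end{document}
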